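# Batch LSPI with Random Projections: A Dimension-Free Oracle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy optimization from one fixed batch of trajectories, using a linear space that only approximates the value functions. Existing guarantees for this problem assume that the space is nearly closed under Bellman operators, or require a coverage condition stronger than concentrability, or multiply a sup-norm approximation error by a power of the dimension. The last of these cancels the benefit of a random projection. We give a polynomial-time variant of least-squares policy iteration (LSPI) whose loss is linear, up to a logarithmic factor, in the *mean-square* approximation error of the action-value functions. The multiplier depends only on the horizon and on the concentrability of the data. Combined with one Gaussian projection, the algorithm attains the minimax rate $n^{-1/4}$, up to logarithmic factors, for any number of features. It needs no realizability, no bound on the inherent Bellman error, no eigenvalue condition, and no knowledge of the behavior policy.

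## 1 Introduction

Least-squares policy iteration [15] was designed as a batch method: one data set is collected, and every policy is evaluated on it by least-squares temporal difference (LSTD) learning [6]. One would like its loss to be controlled, as in regression, by the distance from the value functions to the linear space plus an estimation error. Lazaric et al. [17] prove such a bound, but they collect a new trajectory from every policy. Antos et al. [2] use a single trajectory, but their bound contains the inherent Bellman error, which can be large even when all value functions lie in the space.

The question is most pressing when the number $D$ of features exceeds the number $n$ of samples. Ghavamzadeh et al. [11] proposed running LSTD on $d$ random combinations of the features. This adds an approximation error of order $m/\sqrt d$, where $m$ is the norm of the weight vector, and leads to the rate $n^{-1/4}$ for on-policy evaluation (see also [18]). Their bound for LSPI again needs new data from every policy. It also depends on the smallest eigenvalue of a $D\times D$ Gram matrix. This eigenvalue is at most $\sup\|\phi\|^2/D$, so the bound is at least $V_{\max}\sqrt{D/d}$.

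Later work explains why a single batch is difficult. With independent transitions, concentrability and exact realizability of all value functions do not suffice [10]. With trajectories, realizability of one policy does not suffice to evaluate it [13]. The optimal approximation factor of off-policy evaluation can be unbounded [1]. Xie and Jiang [25] obtain a positive result under a stronger coverage condition, by enumerating the function class. Under ordinary concentrability, Tkachuk et al. [21, 22] show that trajectories suffice when all action-value functions are linear. Their learner is not known to be computationally efficient, and for loss $\epsilon$ the analysis in [22] tolerates a sup-norm error of order $\epsilon^2/d^2$. The closest result to ours is Zheng's polynomial-time algorithm [27]. Its approximate version, which needs only covariance coverage, multiplies the sup-norm error by $\sqrt d$. The same factor appears in lower bounds for learning without a covering distribution [8, 16]. None of [21, 22, 27] can be combined with a random projection, because $\sqrt d\cdot m/\sqrt d$ does not decrease with $d$.

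In this paper we show that, under concentrability, the approximation error need not be amplified by the dimension at all. Let $\mathcal E_m$ be the worst root-mean-square error made in approximating an action-value function with weights of norm $m$. Up to logarithms and a polynomial in the horizon and the concentrability coefficient, our algorithm has loss at most
$$
\mathcal E_m+\frac m{\sqrt d}+(m+V_{\max})\sqrt{\frac dn}.
$$
This has the form of the on-policy evaluation bound of [11], but it holds for control from one off-policy batch.

Section 3 describes the evaluation step and its cost, and Section 4 analyzes it. Section 5 proves the bound above, a version without projection that depends on $m$ only logarithmically, and matching lower bounds in $n$ and $\mathcal E_m$.

## 2 Preliminaries

We consider a Markov decision process (MDP) with measurable state space $\mathcal X$, finite action set $\mathcal A$, kernel $P$ and discount factor $\gamma\in(0,1)$. Rewards may be random. They have mean $r$ and absolute value at most $R_{\max}$. Put $\mathcal Z=\mathcal X\times\mathcal A$, $H=1/(1-\gamma)$ and $V_{\max}=HR_{\max}$. A *policy* is stationary and may be randomized. Its value functions are $V^\pi$ and $Q^\pi$, and $\pi^*$ is an optimal policy, with values $V^*$ and $Q^*$. All functions are bounded and measurable. An unmarked norm is a Euclidean or operator norm, and $c$ denotes absolute constants.

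For $u:\mathcal X\to\mathbb R$ and $f:\mathcal Z\to\mathbb R$, write
$$
Pu(z)=\int u(y)P(dy|z),\quad \pi f(x)=\sum_a\pi(a|x)f(x,a),\quad \operatorname{osc}f(x)=\max_af(x,a)-\min_af(x,a).
$$
The operator $\operatorname{osc}$ is subadditive, and $|(\pi-\pi')f|^2\le(\operatorname{osc}f)^2\le2\sum_af(\cdot,a)^2$.

Let $G_\pi=\gamma P\sum_{t\ge0}(\gamma\pi P)^t$. Then $G_\pi u$ is the unique bounded solution of $h=\gamma P(u+\pi h)$. Substitution into this equation shows that, for all policies $\pi,\pi',b$,
$$
Q^{\pi'}-Q^\pi=G_\pi(\pi'-\pi)Q^{\pi'}=G_{\pi'}(\pi'-\pi)Q^\pi,\tag{1}
$$
$$
G_bg=G_\pi\big(g-(\pi-b)G_bg\big).\tag{2}
$$

**Data.** Fix an unknown state distribution $\rho$ and an unknown behavior policy $b$, and let $\mu=\rho\otimes b$. To generate a *sample*, start from $Z\sim\mu$ and follow $b$ for $\tau$ steps, where $\tau$ is independent of the trajectory and $\mathbb P(\tau=t)=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. Record $Z$, the final state-action pair $Z'$ (with state $X'$), and their rewards $R$ and $R'$. Thus
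$$
\mathbb E[\gamma Hu(X')\mid Z]=G_bu(Z),\qquad \mathbb E[R+\gamma HR'\mid Z]=Q^b(Z).\tag{3}
$$
The learner receives $n\ge3$ independent samples. Remark 2 of Section 5 explains how to extract them from a single path or from episodes.

**Assumption 1** *(Concentrability). There is a known $C\ge1$ with the following properties. First, $b(a|x)\ge1/C$ for all $a$ and $\rho$-almost all $x$. Second, if we start from $\mu$ and then follow any policy, the states $X_t$ satisfy $(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathrm{Law}(X_t)\le C\rho$.*

This assumption is in force throughout. Let $\|\cdot\|_\mu$ and $\|\cdot\|_\rho$ be the $L^2$ norms, and define
$$
\kappa=3HC,\qquad \|u\|_*=H\sqrt C\,\|u\|_\rho .
$$
Jensen's inequality and the bound $\sqrt2HC\le\kappa-1$ give, for every policy $\pi$,
$$
\|G_\pi u\|_\mu\le\|u\|_*,\qquad \|\operatorname{osc}f\|_*\le(\kappa-1)\|f\|_\mu,\qquad \|\pi f\|_\rho\le\sqrt C\|f\|_\mu .\tag{4}
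$$

**Features.** We are given $\phi:\mathcal Z\to\mathbb R^D$ with $\|\phi(z)\|\le1$. We make no assumption on its approximation error
$$
\mathcal E_m=\sup_\pi\min_{\|\alpha\|\le m}\|Q^\pi-\phi^\top\alpha\|_\mu .
$$
For any feature map $\psi$ and any $\lambda>0$, we also write
$$
\operatorname{app}_{\psi,\lambda}(q)^2=\min_\beta\big\{\|q-\psi^\top\beta\|_\mu^2+\lambda\|\beta\|^2\big\}.
$$

## 3 Gated LSTD

By (1), $Q^\pi=Q^b+G_b(\pi-b)Q^\pi$. This is the fixed-point equation of Harutyunyan et al. [12] with trace parameter one, and it can be estimated without importance weights. Its LSTD matrix may be singular, however. When this happens, our algorithm changes the policy being evaluated, reverting to $b$ on more and more states until the matrix is well conditioned.

Fix $\delta\in(0,1)$, a dimension $d$, a number $L\ge\log(n/\delta)$ and a sufficiently large absolute constant $c_0$. Set
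$$
N=\Big\lfloor\frac n{60\kappa dL^2}\Big\rfloor,\qquad T=\frac N{c_0\kappa^4L},\qquad \sigma=\frac1{16\kappa}.\tag{5}
$$
The algorithm works with features $\psi:\mathcal Z\to\mathbb R^d$ and a number $\lambda>0$ such that
$$
\psi(z)^\top\Sigma_\lambda^{-1}\psi(z)\le T\quad\text{for all }z,\qquad\text{where }\Sigma_\lambda=\mathbb E_\mu\psi\psi^\top+\lambda I.\tag{6}
$$
Section 5 constructs such features from $\phi$. Every empirical average below is taken over samples that have not been used before.

We first estimate $\Sigma_\lambda$ by its empirical version $\hat\Sigma_\lambda$ on $N$ samples. We then put $\xi=\hat\Sigma_\lambda^{-1/2}\psi$ and $\Lambda=\lambda\hat\Sigma_\lambda^{-1}$.

Given a function $f$ and a matrix $\Gamma\succ0$, let $a_f(x)$ be the first maximizer of $f(x,\cdot)$, and define
$$
u_\Gamma(x)=\sum_a\xi(x,a)^\top\Gamma\xi(x,a),\qquad \mathcal U=\{x:\ u_\Gamma(x)<(\operatorname{osc}f(x))^2\}.
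$$
The *gated policy* $\pi_{f,\Gamma}$ plays $a_f$ on $\mathcal U$ and follows $b$ elsewhere. For a scalar or vector function $q$ and a sample, let
$$
\partial q=q(Z)-\gamma H\,\mathbf 1_{\mathcal U}(X')\big(q(X',a_f(X'))-q(Z')\big).
$$
The empirical LSTD matrix and vector of the gated policy are
$$
\hat M=\Lambda+\operatorname{average}\big[\xi(Z)(\partial\xi)^\top\big],\qquad \hat p=\operatorname{average}\big[\xi(Z)(R+\gamma HR')\big].
$$
Computing them does not require knowing $b$.

---

**Gated-LSTD**$(f)$

1. Set $\Gamma=\dfrac{V_{\max}^2}{Td}I$.
2. Compute $\hat M$ for $\pi_{f,\Gamma}$ from $N$ samples. If a unit vector $v$ satisfies $\|\hat Mv\|\le3\sigma$, replace $\Gamma$ by $\Gamma+vv^\top/(v^\top\Gamma^{-1}v)$ and repeat this step.
3. Keeping the final $\Gamma$, compute the function $\xi^\top\hat M^+\hat p$ on each of $\ell=\lceil32L\rceil$ sets of $dN$ samples, where $\hat M^+$ is the pseudo-inverse.

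**return** the pointwise median $f'$ of these $\ell$ functions.

---

Figure 1: One improvement and evaluation step. If the samples run out, the output is arbitrary.

Processing a sample costs $O(|\mathcal A|(d^2+dL))$ operations, and each singular value decomposition costs $O(d^3)$. We will see that Step 2 runs at most $4dL$ times with high probability.

Skipping the states at which all actions have similar values is an idea of Weisz et al. [24], used offline in [22]. Zheng [27] decides which states to skip by comparing the estimated oscillation with a pointwise confidence width, which is where the factor $\sqrt d$ enters. Our $\Gamma$ is not a confidence set: it grows only in directions where an instability has been observed. This follows the filtering approach to robust estimation [7], and our accounting of its cost resembles the primal-dual argument of [4].

## 4 Finite-Sample Analysis of Gated LSTD

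Let $\Xi v=\xi^\top v$, viewed as a map from $\mathbb R^d$ to $L^2(\mu)$, and define
$$
S=\Xi^*\Xi+\Lambda,\qquad \Pi=\Xi S^{-1}\Xi^*,\qquad \Pi^\perp=I-\Pi .
$$
The function $\Pi q$ is the ridge approximation that attains $\operatorname{app}_{\psi,\lambda}(q)$. We have $\|\Xi S^{-1/2}\|\le1$ and $\|\Pi^\perp\|\le1$. Assume $T\ge1$, and put
$$
\eta=\max\Big\{\frac{V_{\max}}{\sqrt T},\ \sup_\pi\operatorname{app}_{\psi,\lambda}(Q^\pi)\Big\},\qquad k=\Big\lceil\log_2\frac{2V_{\max}}\eta\Big\rceil.\tag{7}
$$
Then $\eta\le V_{\max}$, and $\|\Pi^\perp Q^\pi\|_\mu\le\eta$ for every policy $\pi$. We work on the event
$$
\tfrac12I\preceq S\preceq2I,\qquad \sup_z\|\xi(z)\|^2\le2T,\tag{8}
$$
whose probability is bounded in Lemma 1.

**Theorem 1.** *Assume $T\ge1$ and (8). Let $f$ satisfy $\|f-Q^\pi\|_\mu\le80\kappa^2\eta$ for some policy $\pi$. Let $f'$ be the output of Gated-LSTD$(f)$, and let $\pi'$ be its final gated policy. With probability at least $1-5dL\delta/n$:*

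*(a) the call uses at most $37dLN$ samples;*

*(b) $\|f'-Q^{\pi'}\|_\mu\le80\kappa^2\eta$;*

*(c) $\|\max_aQ^\pi(\cdot,a)-\pi'Q^\pi\|_*\le1800\kappa^6k^2\eta$.*

*Claims (a) and (b) also hold for the input $f=0$, in which case $\pi'=b$.*

The output is as accurate as the input, so evaluation errors do not compound over iterations. The proof needs four lemmas.

### 4.1 Small Singular Values of the LSTD Matrix

For a gated policy $\pi$, equation (3) gives
$$
\mathbb E\hat M=M_\pi:=S-\Xi^*G_b(\pi-b)\Xi,\qquad \mathbb E\hat p=p:=\Xi^*Q^b.
$$
The law of $X'$ is at most $C\rho$. Hence, by (4), every scalar $q$ satisfies
$$
|\partial q|\le(2H-1)\|q\|_\infty,\qquad \big(\mathbb E(\partial q)^2\big)^{1/2}\le\kappa\|q\|_\mu.\tag{9}
$$

**Lemma 1.** *Let $Y$ be a random $d\times d$ matrix with $\|Y\|\le2\kappa T$ and $\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\le4\kappa^2T$. The average of at least $N$ independent copies of $Y$ is within $\sigma$ of $\mathbb EY$, except with probability $\delta/n$. In particular, (6) implies (8), and (8) implies $\|\hat M-M_\pi\|\le\sigma$ for a fixed gated policy, each except with probability $\delta/n$.*

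*Proof.* Suppose $\|Y\|\le B$ and both second moments have norm at most $v$. The matrix Bernstein inequality [23, Corollary 6.2.1] bounds the probability of a deviation of size $\sigma$ by
$$
2d\exp\Big(-\frac{N\sigma^2/2}{v+2B\sigma/3}\Big).
$$
In our case this is at most $2d\,e^{-c_0L/2560}\le\delta/n$.

Taking $Y=\Sigma_\lambda^{-1/2}\psi\psi^\top\Sigma_\lambda^{-1/2}$ gives $\frac12\Sigma_\lambda\preceq\hat\Sigma_\lambda\preceq2\Sigma_\lambda$, which implies (8). For the last claim, take $Y=\xi(Z)(\partial\xi)^\top$. The hypotheses hold because (8) and (9) give
$$
\|\xi\|^2\le2T,\quad \|\partial\xi\|^2\le2\kappa^2T,\quad \mathbb E\xi\xi^\top\preceq2I,\quad \mathbb E\,\partial\xi(\partial\xi)^\top\preceq2\kappa^2I.\qquad\square
$$

By (4), the unprojected equation is always well conditioned. A small singular value must therefore come from a function that the features fail to represent.

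**Lemma 2.** *Let $v$ be a unit vector with $\|M_\pi v\|\le4\sigma$, and let $h=G_b(\pi-b)\Xi v$. Then*
$$
\|\Pi^\perp h\|_\mu\ge\frac1{3\kappa},\qquad \|h\|_\mu\le2\kappa\|\Pi^\perp h\|_\mu .
$$

*Proof.* Write $Sv=\Xi^*h+y$ with $y=M_\pi v$, and put $\zeta=\sqrt2/(4\kappa)$. By (8), $\|S^{-1/2}y\|\le\zeta$. Since $\Xi v=\Pi h+\Xi S^{-1}y$, we have $\|\Xi v-h\|_\mu\le\|\Pi^\perp h\|_\mu+\zeta$. By (2), $h=G_\pi(\pi-b)(\Xi v-h)$, so (4) gives
$$
\|h\|_\mu\le(\kappa-1)\big(\|\Pi^\perp h\|_\mu+\zeta\big).\tag{10}
$$
On the other hand, $2\kappa\zeta=1/\sqrt2\le\|S^{1/2}v\|\le\|h\|_\mu+\zeta$. Together with (10), this yields $\|\Pi^\perp h\|_\mu\ge\zeta\ge1/(3\kappa)$. Using $\zeta\le\|\Pi^\perp h\|_\mu$ in (10) gives the second claim. $\square$

### 4.2 From Approximation of Values to Approximation of Backups

We now show that the features do represent the backups of functions dominated by $\operatorname{osc}Q^\pi$. The bounds hold for a whole family of such functions and do not depend on its size. This is the step that removes the dimension.

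**Lemma 3.** *If $(\sum_{j=1}^Jg_j^2)^{1/2}\le\operatorname{osc}Q^\pi$ pointwise, then*
$$
\Big(\sum_j\|\Pi^\perp G_\pi g_j\|_\mu^2\Big)^{1/2}\le14\kappa k^2\eta .
$$

*Proof.* Fix a policy $\pi'$ and let $B=G_\pi(\pi'-\pi)$. This operator has norm at most $2H$ for the supremum norm. For $0\le t\le1/(4H)$, equation (1) gives
$$
Q^{\pi+t(\pi'-\pi)}=\sum_{i\ge0}t^iB^iQ^\pi .
$$
The terms with $i>k$ contribute at most $2^{-k}V_{\max}\le\eta$. So for any unit vector $y\in L^2(\mu)$, the polynomial $\sum_{i\le k}t^i\langle y,\Pi^\perp B^iQ^\pi\rangle$ is bounded by $2\eta$ on $[0,1/(4H)]$.

Markov's inequality for polynomials [5] states that a polynomial of degree at most $k$, bounded by $1$ on an interval of length $l$, has derivative bounded by $2k^2/l$ on that interval. Applying it at $t=0$ gives
$$
\|\Pi^\perp G_\pi(\pi'-\pi)Q^\pi\|_\mu\le16Hk^2\eta.\tag{11}
$$

Put $w=\operatorname{osc}Q^\pi$ and let $\|u\|_\infty\le1$. As in [24], let $\pi_\pm$ play a maximizer of $Q^\pi$ with probability $(1\pm u)/2$ and a minimizer otherwise. Then $(\pi_+-\pi_-)Q^\pi=uw$. By (11), the operator $Uu=\Pi^\perp G_\pi(uw)$ has norm at most $32Hk^2\eta$ from the supremum norm to $L^2(\mu)$.

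The little Grothendieck theorem [20, Section 5] states that every bounded operator $U$ from a real space $C(\Omega)$, with $\Omega$ compact, to a Hilbert space satisfies
$$
\Big(\sum_j\|Uu_j\|^2\Big)^{1/2}\le1.26\,\|U\|\,\Big\|\sum_ju_j^2\Big\|_\infty^{1/2}.
$$
It extends to bounded measurable functions by uniform approximation with simple functions. Apply it to $u_j=g_j/w$, with $0/0=0$, and use $1.26\cdot32H\le14\kappa$. $\square$

Lemma 3 concerns $G_\pi$, whereas Lemma 2 concerns $G_b$. To connect them, we construct a policy that has almost the same value as $\pi$ and departs from $b$ only where its own action values differ enough.

**Lemma 4.** *Let $(\sum_{j=1}^Jg_j^2)^{1/2}\le\operatorname{osc}f$ pointwise, and let $h_j=G_bg_j$. For every policy $\pi$ and every $s\in(0,1]$,*
$$
\Big(\sum_j\|\Pi^\perp h_j\|_\mu^2\Big)^{1/2}\le\frac{28\kappa k^2\eta}s+\kappa\|f-Q^\pi\|_\mu+s\kappa^2\Big(\sum_j\|h_j\|_\mu^2\Big)^{1/2}.
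$$

*Proof.* Put $\bar h=(\sum_j\|h_j\|_\mu^2)^{1/2}$ and $\vartheta=s(\sum_j(\operatorname{osc}h_j)^2)^{1/2}$. By (4), $\|\vartheta\|_*\le s\kappa\bar h$. The map
$$
Q\mapsto r+\gamma P\operatorname{median}\{\pi Q-\vartheta,\ bQ,\ \pi Q+\vartheta\}
$$
is a $\gamma$-contraction in the supremum norm. Let $\tilde Q$ be its fixed point, and put $\tilde w=\operatorname{osc}\tilde Q$ and $y=(\pi-b)\tilde Q$.

The median equals $b\tilde Q+\nu y$, where $\nu=(1-\vartheta/|y|)_+$ if $y\ne0$ and $\nu=0$ otherwise. Therefore $\tilde Q=Q^{\tilde\pi}$ for the policy $\tilde\pi=b+\nu(\pi-b)$. This policy has two properties:
$$
|(\pi-\tilde\pi)\tilde Q|\le\vartheta\ \text{ everywhere},\qquad \vartheta\le\tilde w\ \text{ wherever }\nu>0 .
$$
By (1) and (4), the first property gives $\|Q^\pi-\tilde Q\|_\mu\le s\kappa\bar h$. The second gives $(\sum_j((\tilde\pi-b)h_j)^2)^{1/2}\le\tilde w/s$.

Let $\chi=\min\{1,\tilde w/\operatorname{osc}f\}$, with $\chi=1$ where $\operatorname{osc}f=0$. By (2),
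$$
h_j=G_{\tilde\pi}g_j'+G_{\tilde\pi}g_j'',\qquad g_j'=\chi g_j-(\tilde\pi-b)h_j,\qquad g_j''=(1-\chi)g_j .
$$
We have $(\sum_jg_j'^2)^{1/2}\le\tilde w+\tilde w/s\le2\tilde w/s$. Lemma 3, applied to $\tilde\pi$, bounds the contribution of the $g_j'$ by $28\kappa k^2\eta/s$.

We also have $(\sum_jg_j''^2)^{1/2}\le(\operatorname{osc}f-\tilde w)_+\le\operatorname{osc}(f-\tilde Q)$. By (4), the contribution of the $g_j''$ is at most
$$
\kappa\|f-\tilde Q\|_\mu\le\kappa\|f-Q^\pi\|_\mu+s\kappa^2\bar h.\qquad\square
$$

### 4.3 Performance Bound

*Proof of Theorem 1.* Each execution of Step 2 uses new samples. By Lemma 1, except with probability $4dL\delta/n$, every estimate in the first $\lfloor4dL\rfloor$ executions is within $\sigma$ of its mean. We assume that this event holds.

**The growth of $\Gamma$.** Consider the first $J\le4dL$ updates,
$$
\Gamma_j=\Gamma_{j-1}+t_jv_jv_j^\top,\qquad t_j=1/(v_j^\top\Gamma_{j-1}^{-1}v_j).
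$$
They satisfy $\Gamma_j\preceq2\Gamma_{j-1}$ and $\det\Gamma_j=2\det\Gamma_{j-1}$. Let $\mathcal U_j$ and $\pi_j$ be the set and the policy determined by $f$ and $\Gamma_{j-1}$, and define
$$
g_j=\tfrac12\sqrt{t_j}\,(\pi_j-b)\Xi v_j,\qquad h_j=G_bg_j,\qquad F=\Big(\sum_{j\le J}\|\Pi^\perp h_j\|_\mu^2\Big)^{1/2}.
$$
Then $g_j^2\le\frac12\mathbf 1_{\mathcal U_j}(u_{\Gamma_j}-u_{\Gamma_{j-1}})$.

Fix a state $x$. If it lies in no $\mathcal U_j$, all the $g_j(x)$ vanish. Otherwise, let $i\le J$ be the last index with $x\in\mathcal U_i$. Telescoping gives
$$
\sum_jg_j(x)^2\le\tfrac12u_{\Gamma_i}(x)\le u_{\Gamma_{i-1}}(x)<(\operatorname{osc}f(x))^2 .
$$
So Lemma 4 applies. That lemma is deterministic, so the dependence of the $g_j$ on the data causes no difficulty.

Since $\|M_{\pi_j}v_j\|\le4\sigma$, Lemma 2 gives
$$
\Big(\sum_jt_j\Big)^{1/2}\le6\kappa F,\qquad \Big(\sum_j\|h_j\|_\mu^2\Big)^{1/2}\le2\kappa F.
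$$
Lemma 4 with $s=1/(4\kappa^3)$ now yields
$$
F\le112\kappa^4k^2\eta+80\kappa^3\eta+F/2 .
$$
As $\kappa\ge3$, we obtain $F\le278\kappa^4k^2\eta$. Since $\operatorname{tr}\Gamma_0=V_{\max}^2/T\le\eta^2$, it follows that
$$
\sqrt{\operatorname{tr}\Gamma_J}\le1700\kappa^5k^2\eta.\tag{12}
$$

**Claim (a).** The definition of $k$ gives $k^2\eta\le4k^22^{-k}V_{\max}\le5V_{\max}$. By the arithmetic-geometric mean inequality, (12) and $n\ge60c_0\kappa^5T$,
$$
2^{J/d}=\Big(\frac{\det\Gamma_J}{\det\Gamma_0}\Big)^{1/d}\le\frac{\operatorname{tr}\Gamma_J}{\operatorname{tr}\Gamma_0}\le(8500\kappa^5)^2T\le n^2 .
$$
Hence $J<3dL$, and Step 2 ends within $\lfloor4dL\rfloor$ executions. Step 3 uses at most $33dLN$ samples, which proves (a). If $f=0$, then $\mathcal U$ is empty and $M_b=S$, so Step 2 ends at once.

**Claim (b).** At termination, the smallest singular value of $M_{\pi'}$ is at least $2\sigma$. Let $\theta=S^{-1}\Xi^*Q^{\pi'}$ and $e=\Pi^\perp Q^{\pi'}$. By (1),
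$$
p-M_{\pi'}\theta=-\Xi^*G_b(\pi'-b)e,
$$
and this vector has norm at most $\sqrt2\kappa\eta$.

On one set of $dN$ samples, $\hat p-\hat M\theta+\Lambda\theta$ is the average of $\xi(Z)(Y_1+Y_2)$, where
$$
Y_1=R+\gamma HR'-\partial Q^{\pi'},\qquad Y_2=\partial e.
$$
By (9), $|Y_1|\le\kappa V_{\max}$ and $\mathbb EY_2^2\le\kappa^2\eta^2$. Also $\mathbb E\|\xi\|^2\le2d$. The mean squared deviation of the average is therefore at most
$$
\frac{4d\kappa^2V_{\max}^2+4T\kappa^2\eta^2}{dN}\le\frac{8\kappa^2T\eta^2}N\le\frac{\eta^2}{16}.
$$
By Chebyshev's inequality and Lemma 1, with probability at least $7/8$ the deviation is at most $\eta$ and $\|\hat M^{-1}\|\le16\kappa$. Call such a set *good*. On a good set,
$$
\|\Xi\hat M^{-1}\hat p-Q^{\pi'}\|_\mu\le\eta+16\sqrt2\kappa(\sqrt2\kappa+1)\eta\le40\kappa^2\eta .
$$

By Hoeffding's inequality, at least $3\ell/4$ sets are good, except with probability $e^{-\ell/32}\le\delta/n$. At each $z$, at least half of the estimates are as far from $Q^{\pi'}(z)$ as their median is, and at least $\ell/4$ of those come from good sets. So $\frac\ell4(f'-Q^{\pi'})^2$ is pointwise at most the sum of the squared errors of the good estimates. Integrating proves (b).

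**Claim (c).** Let $\pi^g$ be greedy for $Q^\pi$. The function $(\pi^g-\pi')f$ is nonpositive on $\mathcal U$, and elsewhere it is at most $\operatorname{osc}f\le\sqrt{u_\Gamma}$. Thus
$$
0\le(\pi^g-\pi')Q^\pi\le\operatorname{osc}(Q^\pi-f)+\sqrt{u_\Gamma}.\tag{13}
$$
By Assumption 1 and (8), $\int u_\Gamma\,d\rho\le2C\operatorname{tr}\Gamma$, so $\|\sqrt{u_\Gamma}\|_*\le\kappa\sqrt{\operatorname{tr}\Gamma}$. Claim (c) follows from (4) and (12). $\square$

## 5 Batch LSPI with Random Projections

*Gated LSPI* makes $K=\lceil HL\rceil$ calls to Gated-LSTD. The first has input $0$ and returns $f_0$. For $1\le i<K$, the call with input $f_{i-1}$ returns $f_i$. The result is the deterministic policy $\hat\pi$ that is greedy for $f_{K-1}$. If $T<1$, we return an arbitrary policy. No policy other than $b$ is ever executed.

To state the bounds, let
$$
\Upsilon(t)=t\log^3(e^3+V_{\max}/t).
$$
This function is increasing, and $\Upsilon(at)\le a\Upsilon(t)$ for $a\ge1$. Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\mathbb E_\mu\phi\phi^\top$, and define
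$$
\lambda_d=\inf\Big\{u>0:\ \sum_j\frac{\omega_j}{\omega_j+u}\le\frac d{c_0}\Big\}.
$$
Since $\sum_j\omega_j\le1$, we always have $\lambda_d\le c_0/d$.

**Theorem 2.** *Let $L=\log(n/\delta)$ and $d\ge c_0L$. Draw one matrix $A\in\mathbb R^{d\times D}$ with independent $\mathcal N(0,1/d)$ entries. Run gated LSPI with $\psi=A\phi\,\mathbf 1\{\|A\phi\|\le2\}$ and $\lambda=4/T$. Under Assumption 1, with probability at least $1-\delta$, for all $m\ge0$,*
$$
\|V^*-V^{\hat\pi}\|_\rho\le c\kappa^8\,\Upsilon\Big(\mathcal E_m+m\sqrt{\lambda_d}+\kappa^3L^2(m+V_{\max})\sqrt{\frac dn}\Big).\tag{14}
$$

When $D$ is small, we can omit the projection and make the dependence on $m$ logarithmic.

**Theorem 3.** *Let $d=D$, $\lambda\in(0,1]$ and $L=\log(n/(\delta\lambda))$. Run gated LSPI with the features of Lemma 7 below. Under Assumption 1, with probability at least $1-\delta$, for all $m\ge0$,*
$$
\|V^*-V^{\hat\pi}\|_\rho\le c\kappa^8\,\Upsilon\Big(\mathcal E_m+m\sqrt\lambda+\kappa^3L^2V_{\max}\frac D{\sqrt n}\Big).\tag{15}
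$$

Both proofs use the following lemma, which propagates the errors in the manner of [19].

**Lemma 5.** *Assume $T\ge1$ and (6). With probability at least $1-\delta/2$, gated LSPI uses at most $n/2$ samples and $\|V^*-V^{\hat\pi}\|_\rho\le c\kappa^8\Upsilon(\eta)$.*

*Proof.* Apply Lemma 1, and then Theorem 1 inductively. The total failure probability is at most $(1+5KdL)\delta/n\le\delta/2$, and the number of samples is at most $N+37KdLN\le n/2$.

Let $\pi_i$ be the gated policy evaluated by $f_i$, and let $\pi_K=\hat\pi$. Put
$$
e_i=\max_aQ^{\pi_i}(\cdot,a)-\pi_{i+1}Q^{\pi_i}\ge0.
$$
Theorem 1(c) gives $\|e_i\|_*\le1800\kappa^6k^2\eta$ for $i<K-1$. The same bound holds for $i=K-1$, by (13) without its last term.

By (1), $Q^{\pi_i}-Q^{\pi_{i+1}}\le G_{\pi_{i+1}}e_i$. Therefore $\Delta_i=V^*-V^{\pi_i}\ge0$ satisfies
$$
\begin{aligned}
\Delta_{i+1}&=\pi^*(Q^*-Q^{\pi_i})+(\pi^*-\pi_{i+1})Q^{\pi_i}+\pi_{i+1}(Q^{\pi_i}-Q^{\pi_{i+1}})\\
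&\le\gamma\pi^*P\Delta_i+y_i,\qquad\text{where } y_i=(I+\pi_{i+1}G_{\pi_{i+1}})e_i .
\end{aligned}
$$
Let $K'=\lceil Hk\rceil$. Since $k\le2+\frac12\log_2T\le L$, we have $K'\le K$. Unrolling the last $K'$ steps gives
$$
\Delta_K\le2V_{\max}\gamma^{K'}+(I+\pi^*G_{\pi^*})\max_{K-K'\le i<K}y_i .
$$
By (4), each operator $I+\pi G_\pi$ has norm at most $\kappa$ on $L^2(\rho)$. Hence
$$
\|\Delta_K\|_\rho\le\eta+\kappa^2\sqrt{K'}\max_i\|e_i\|_\rho\le c\kappa^8k^3\eta\le c\kappa^8\Upsilon(\eta).\qquad\square
$$

It remains to construct the features. If $\varsigma:\mathcal Z\to[0,1]$ and $|q|\le V_{\max}$, convexity of the square gives
$$
\operatorname{app}_{\varsigma\psi,\lambda}(q)^2\le\operatorname{app}_{\psi,\lambda}(q)^2+V_{\max}^2\,\mu(\varsigma<1).\tag{16}
$$
The policies in our analysis depend on $A$, so the projection must preserve all value functions at once. We use the operator comparison familiar from the analysis of random features [3].

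**Lemma 6.** *Assume $T\ge1$. The features of Theorem 2 satisfy (6). With probability at least $1-\delta/2$, for all $q$ with $|q|\le V_{\max}$,*
$$
\operatorname{app}_{\psi,\lambda}(q)^2\le2\operatorname{app}_{\phi,\lambda+\lambda_d}(q)^2+V_{\max}^2/n .
$$

*Proof.* Condition (6) holds because $\|\psi\|^2/\lambda\le T$. Let $\Phi\alpha=\phi^\top\alpha$, $u=\lambda+\lambda_d$ and $B=\Phi\Phi^*+uI$. The ridge formula gives $\operatorname{app}_{\phi,u}(q)^2=u\langle q,B^{-1}q\rangle$.

Let $a_1,\dots,a_d$ be the rows of $\sqrt dA$. The vectors $B^{-1/2}\Phi a_i$ are independent centered Gaussians. Their covariance $\Omega$ satisfies $\|\Omega\|\le1$ and $\operatorname{tr}\Omega\le d/c_0$. By [14, Corollary 2], with probability at least $1-e^{-L}$ their empirical covariance differs from $\Omega$ in norm by at most
$$
c\|\Omega\|\max\{\sqrt x,x\},\qquad x=\frac{\max\{\operatorname{tr}\Omega/\|\Omega\|,\ L\}}d .
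$$
This is at most $c/\sqrt{c_0}\le1/2$. Thus $\Phi A^\top A\Phi^*+uI\succeq B/2$. Inverting this inequality gives, for all $q$,
$$
\operatorname{app}_{A\phi,\lambda}(q)^2\le\operatorname{app}_{A\phi,u}(q)^2\le2\operatorname{app}_{\phi,u}(q)^2.
$$

For each $z$, Gaussian concentration gives $\mathbb P(\|A\phi(z)\|>2)\le e^{-d/2}$. By Fubini's theorem and Markov's inequality, $\mu(\|A\phi\|>2)\le1/n$, except with probability $ne^{-d/2}\le\delta/n$. Now apply (16). $\square$

For Theorem 3 we shrink the feature vectors of high leverage, in the spirit of outlier removal [9].

**Lemma 7.** *In the setting of Theorem 3, assume $T\ge1$. With probability at least $1-\delta/2$, using polynomial time and at most $n/2$ samples, one can compute $\varsigma:\mathcal Z\to[0,1]$ such that $\psi=\varsigma\phi$ satisfies (6) and $\mu(\varsigma<1)\le16dL/T$.*

*Proof.* For $W\succ0$, define
$$
\varsigma_W^2=\min\Big\{1,\frac T{4\phi^\top W\phi}\Big\},\qquad B_W=W^{1/2}\big(\mathbb E_\mu[\varsigma_W^2\phi\phi^\top]+\lambda I\big)W^{1/2}.
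$$
Start with $W=I$, and estimate $B_W$ by $\hat B$ from $N$ new samples. If a unit vector $v$ satisfies $v^\top\hat Bv\le3/8$, add $W^{1/2}vv^\top W^{1/2}$ to $W$ and repeat. Otherwise return $\varsigma_W$.

Apply Lemma 1 after conjugating by $(B_W+I)^{-1/2}$. Except with probability $4dL\delta/n\le\delta/2$, each of the first $\lfloor4dL\rfloor$ estimates satisfies $\pm(\hat B-B_W)\preceq(B_W+I)/12$. On this event, $v^\top B_Wv\le1/2$ at each of these updates, and $B_W\succeq I/4$ if the procedure stops. In the latter case $\psi^\top\Sigma_\lambda^{-1}\psi\le4\psi^\top W\psi\le T$, which is (6).

Consider the concave function
$$
\Theta(W)=\lambda\operatorname{tr}W+\mathbb E_\mu\int_0^{\phi^\top W\phi}\min\Big\{1,\frac T{4t}\Big\}\,dt .
$$
Its gradient is $W^{-1/2}B_WW^{-1/2}$, and $\Theta(I)\le2d$. An update therefore increases $\Theta$ by at most $1/2$, while it doubles $\det W$. After $j$ updates,
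$$
2^{j/d}\le\frac{\operatorname{tr}W}d\le\frac{2+j/(2d)}\lambda\le\frac2\lambda\,2^{j/(2d)} .
$$
So $j\le2d\log_2(2/\lambda)<3dL$, and the procedure stops after at most $4dLN\le n/2$ samples. Finally, $\frac T4\,\mu(\varsigma_W<1)\le\Theta(W)\le4dL$. $\square$

*Proof of Theorems 2 and 3.* If $T<1$, then $n\le120c_0\kappa^5L^3d$, and both bounds exceed $2V_{\max}$ when $c$ is large enough. Otherwise, (5) gives $1/T\le120c_0\kappa^5L^3d/n$.

For all $u>0$ and $m\ge0$, we have $\sup_\pi\operatorname{app}_{\phi,u}(Q^\pi)\le\mathcal E_m+m\sqrt u$. In the setting of Theorem 2, Lemma 6 then gives
$$
\eta\le c\Big(\mathcal E_m+m\sqrt{\lambda_d}+\frac{m+V_{\max}}{\sqrt T}\Big).
$$
In the setting of Theorem 3, Lemma 7 and (16) give
$$
\eta\le\mathcal E_m+m\sqrt\lambda+4V_{\max}\sqrt{dL/T}.
$$
In both cases, we conclude by applying Lemma 5 conditionally on $\psi$. $\square$

**Remark 1.** Fix $H$, $C$, $m$ and $V_{\max}$. With $d=\lceil\sqrt n+c_0L\rceil$, the bound (14) becomes $\tilde O(\mathcal E_m+n^{-1/4})$, uniformly in $D$. The algorithm needs to know neither $m$ nor $\mathcal E_m$. For $d\le D$, its total cost is $\tilde O(n|\mathcal A|dD+Hd^4)$. When $D\ge n$, this is $\tilde O(|\mathcal A|n^{3/2}D)$, which matches the cost of a single policy evaluation in [11] up to logarithms and the factor $|\mathcal A|$.

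If $\omega_j=O(j^{-a})$ with $a>1$, then $\lambda_d=O(d^{-a})$, and the choice $d\asymp n^{1/(a+1)}$ gives the rate $n^{-a/(2a+2)}$. For the Sobolev decay $a=2s/p$, with smoothness $s$ in dimension $p$, this is the classical regression rate $n^{-s/(2s+p)}$.

In (15), taking $\lambda=\min\{1,V_{\max}^2/(m^2n)\}$ gives loss $O(\Upsilon(\mathcal E_m+\epsilon))$ from $\tilde O(D^2/\epsilon^2)$ samples, with $m$ appearing only inside logarithms.

**Remark 2.** One sample path suffices if $\rho$ is stationary for $b$ and the stationary observed process has mixing coefficients $\beta_i\le\bar\beta e^{-i/t_{\rm mix}}$. Except with probability $\delta$, all $n$ geometric times are at most $\lceil HL\rceil$. Blocks spanning that many transitions, separated by $\lceil t_{\rm mix}\log(\bar\beta n/\delta)\rceil$ steps, are jointly within total variation distance $\delta$ of independent blocks [26]. Both theorems thus hold with probability $1-3\delta$ on a path of length $\tilde O(n(H+t_{\rm mix}))$.

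Our model also covers the episodic setting of [22, 27], with horizon $h_0$ and occupancy concentrability $C_0$. Add an absorbing state, take $\gamma=1-1/(h_0+1)$, multiply the rewards of stage $h$ by $\gamma^{-h}$, and give each stage its own block of features. Let $\rho$ put half of its mass on the absorbing state and divide the rest equally among the stage distributions of $b$. Following $b$ and then $\pi$ is a Markov policy, so Assumption 1 holds with $C=\max\{2,C_0\}$.

We close with a standard hypercube argument. It shows that the dependence of (14) on $n$ and on $\mathcal E_m$ can be improved only by logarithmic factors.

**Proposition 1.** *Let $\gamma=1/2$, $C=2$ and $R_{\max}=1$. For every $n$ and every algorithm:*

*(i) there is an instance with $\mathcal E_1=0$ and $\mathbb E\|V^*-V^{\hat\pi}\|_\rho\ge n^{-1/4}/8$;*

*(ii) for every $\epsilon\in(0,1/2]$, there is an instance with $\mathcal E_0\le2\epsilon$ and $\mathbb E\|V^*-V^{\hat\pi}\|_\rho\ge\epsilon/2$.*

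*Proof.* Take $J\ge12n\epsilon^2$ states and the actions $\pm1$. Let $\rho$, $b$ and all transitions be uniform. Rewards lie in $\{\pm1\}$ and have mean $\epsilon as_x$, where $s\in\{\pm1\}^J$ is unknown. Then $Q^\pi(x,a)=\epsilon as_x+c_\pi$ with $|c_\pi|\le\epsilon$, and
$$
V^*(x)-V^{\hat\pi}(x)\ge2\epsilon\,\hat\pi(-s_x|x).
$$
The data consist of $2n$ independent observations. Flipping one sign $s_x$ changes their law by at most $6n\epsilon^2/J\le1/2$ in Kullback-Leibler divergence, and hence by at most $1/2$ in total variation. For uniformly random $s$, it follows that $\mathbb E\,\hat\pi(-s_x|x)\ge1/4$ for each $x$. So some $s$ gives expected loss at least $\epsilon/2$.

For (ii), take $\phi=0$. For (i), take $J=\lceil\sqrt n\rceil$, $\epsilon=n^{-1/4}/4$ and $\phi(x,a)=(a\mathbf e_x,1)/\sqrt2$, where $\mathbf e_x$ is a coordinate vector. Every $Q^\pi$ is then linear in $\phi$, with squared weight norm at most $2\epsilon^2(J+1)\le1$. $\square$

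## 6 Conclusions

We showed that one batch of trajectories with bounded concentrability supports an oracle inequality for control. In polynomial time, the loss can be made nearly linear in the mean-square approximation error of the action-value functions, with a multiplier that does not depend on the dimension. This property allows a random projection to be used off-policy, and it gives the minimax rate in $n$, up to logarithms, when features outnumber samples.

The result has limits. Coverage and approximation error are both taken over all stationary policies. The powers of $H$ and $C$ are large, and worse than those obtained under exact realizability in [21, 27]. Our lower bounds do not address $H$, $C$ or $m$. Two questions seem natural: **1)** whether a nearly linear, dimension-free dependence on the approximation error remains possible when only one good policy is covered, and **2)** whether it can be achieved efficiently for evaluating a prescribed policy.
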